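# A sharp threshold for frequency splitting in networks of adaptively coupled phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, identical phase oscillators with slowly adapting couplings often separate into groups with different frequencies. We prove that this happens from random initial conditions and locate the threshold at which it stops. The $N$ initial phases are independent and uniform, and the initial weights are i.i.d., bounded, centred and nondegenerate. The phase lags satisfy $\sin(\alpha\pm\beta)>0$ and $\cos(\alpha-\beta)\ne0$, and $\epsilon$ denotes the adaptation rate. A planar differential equation determines a constant $\lambda_*\in(0,\infty)$ with the following properties, which hold with probability tending to one as $N\to\infty$. If $\lambda>\lambda_*$ and $\lambda\log N/N\le\epsilon\le\epsilon_0$, with $\epsilon_0$ small and independent of $N$, the network converges to a single splay cluster. If $\epsilon=\lambda\log N/N$ with fixed $\lambda\in(0,\lambda_*)$, it forms a giant frequency cluster, from which $N^{1-\lambda/\lambda_*+o(1)}$ oscillators detach for all time.

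## 1. Introduction

Networks whose links respond to the activity of their nodes are used to model neuronal, technological and social systems [5]. They can generate structure that is absent from their equations. In particular, identical units may end up oscillating at different frequencies.

A standard model for this effect is

$$\frac{d\phi_i}{dt}=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\tag{1.1}$$

$$\frac{d\kappa_{ij}}{dt}=-\epsilon\big(\sin(\phi_i-\phi_j+\beta)+\kappa_{ij}\big),\tag{1.2}$$

written in the frame that rotates with the common natural frequency. We treat the phases as real numbers and put $Z_n(\phi)=N^{-1}\sum_je^{\mathrm in\phi_j}$. A *splay one-cluster* is a solution

$$\phi_i=\Omega t+a_i^\infty,\qquad\kappa_{ij}=-\sin(a_i^\infty-a_j^\infty+\beta),\qquad Z_2(a^\infty)=0,\qquad\Omega=\tfrac12\cos(\alpha-\beta).\tag{1.3}$$

The model has been explored numerically by Aoki and Aoyagi [1, 2] and by Kasatkin, Yanchuk, Schöll and Nekorkin [12]. The latter found that random initial conditions lead to frequency clusters of very different sizes. Berner, Schöll and Yanchuk [3] classified the one-clusters, constructed exact multi-clusters of splay type, and computed the spectrum of rotating waves. Further local stability results are given in [4, 7].

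These results do not say which state a random initial condition selects. Convergence theorems are available for gradient-type plasticity [10] and for initial data close to an antipodal configuration [15]. Mean-field limits [9, 16] hold on bounded time intervals, and the limiting distribution does not record a vanishing fraction of the oscillators. Finite-size nucleation caused by random natural frequencies was studied in [8] by simulation and collective coordinates. To our knowledge, neither synchronization nor frequency splitting has been proved for (1.1)–(1.2) from the random initial conditions of [3, 12].

The aim of this paper is to prove both and to find the boundary between them. We assume the following throughout.

**(P)** $\sin(\alpha+\beta)>0$, $\sin(\alpha-\beta)>0$ and $\cos(\alpha-\beta)\neq0$.

**(R)** The values $a_i=\phi_i(0)$ and $J_{ij}=\kappa_{ij}(0)$ are independent. The $a_i$ are uniform on $[0,2\pi)$. The $J_{ij}$ have a fixed common law on $[-1,1]$ with mean zero and variance $\varsigma^2>0$.

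Condition (P) describes an open quarter of the parameter torus. It contains the values $\alpha=0.3\pi$, $\beta=0.23\pi$ of the splay three-cluster shown in [3]. The uniform weights used there satisfy (R) with $\varsigma^2=1/3$. We abbreviate

$$\gamma=\alpha-\beta,\qquad\sigma=\alpha+\beta,\qquad s=\sin\gamma,\qquad c=\cos\gamma .$$

The symmetry $(\alpha,\beta,\phi,\kappa)\mapsto(-\alpha,\pi-\beta,-\phi,\kappa)$ preserves (P) and (R) and reverses the sign of $c$. We therefore take $c>0$.

The paper is organized as follows. Section 2 derives the planar equation that decides whether an oscillator locks or escapes. Section 3 states the main theorems. Section 4 establishes three nonlinear stability estimates that are uniform in $N$, and section 5 discusses the results and their limits. The statements of sections 2 and 3 are proved in Appendix A.

## 2. Locking and escape of a single oscillator

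### 2.1. Elimination of the coupling weights

As in [3], we solve (1.2) by variation of constants:

$$\kappa_{ij}(t)=e^{-\epsilon t}J_{ij}-\epsilon\int_0^te^{-\epsilon(t-\tilde t)}\sin\big(\phi_i(\tilde t)-\phi_j(\tilde t)+\beta\big)\,d\tilde t .$$

In the time variable $\tau=(e^{\epsilon t}-1)/\sqrt\epsilon$ the exponential kernel becomes uniform on $[0,\tau]$. We write

$$\mathsf M[f]=\frac1\tau\int_0^\tau f\,d\tilde\tau$$

for the mean over past times $\tilde\tau$, and $\hat f(\tau)=\mathsf M[f(\tilde\tau)]$. A dot denotes $d/d\tau$, and a prime denotes $d/du$ with $u=\log\tau$. Thus $\hat f'=f-\hat f$. The bracket $\langle\cdot\rangle$ is the average over oscillators, and $\|\cdot\|$ is the Euclidean or operator norm.

A *path* is a locally Lipschitz function $\theta(\tau)\in\mathbb R^N$ with $\theta(0)=a$. For a path, put $\Delta_i=\theta_i(\tau)-\theta_i(\tilde\tau)$ and

$$\xi_i[\theta]=\frac{\mathrm ie^{\mathrm i\alpha}}{N\sqrt\epsilon}\sum_jJ_{ij}e^{-\mathrm i\theta_j(\tau)},\qquad Q_1=\big\langle e^{-\mathrm i\Delta}\big\rangle,\qquad Q_2=\big\langle e^{-\mathrm i(\theta(\tau)+\theta(\tilde\tau))}\big\rangle,\tag{2.1}$$

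$$\Gamma_i=\tfrac12\operatorname{Re}\Big[e^{\mathrm i\gamma}(e^{\mathrm i\Delta_i}-1)Q_1-e^{\mathrm i(\sigma+\theta_i(\tau)+\theta_i(\tilde\tau))}Q_2\Big].\tag{2.2}$$

We call $\xi_i$ the *field* of oscillator $i$. By the product formula for sines, the solution of (1.1)–(1.2) is $\phi_i=\theta_i+\Theta$, where

$$(1+\sqrt\epsilon\,\tau)^2\,\dot\theta_i=\operatorname{Re}\big(\xi_i[\theta]e^{\mathrm i\theta_i}\big)+\int_0^\tau\Gamma_i\,d\tilde\tau\tag{2.3}$$

and $d\Theta/dt=\frac12(1-e^{-\epsilon t})\operatorname{Re}(e^{\mathrm i\gamma}\mathsf M[Q_1])$, $\Theta(0)=0$. An equivalent form of (2.3) is

$$h\theta_i'=F_i+\mathsf M[\Gamma_i],\qquad h=(\tau^{-1}+\sqrt\epsilon)^2,\qquad F_i=\tau^{-1}\operatorname{Re}\big(\xi_i[\theta]e^{\mathrm i\theta_i}\big).\tag{2.4}$$

Note that $-2h\le h'\le0$ and $|\xi_i|\le\epsilon^{-1/2}$. The original frequencies are

$$\frac{d\phi_i}{dt}=(1-e^{-\epsilon t})\Big(F_i+\mathsf M[\Gamma_i]+\tfrac12\operatorname{Re}(e^{\mathrm i\gamma}\mathsf M[Q_1])\Big).\tag{2.5}$$

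### 2.2. The planar equation

The quantities $y_i=\xi_i(0)e^{\mathrm ia_i}$ have typical size $\eta:=(\epsilon N)^{-1/2}$. For small $\eta$, one expects most $\theta_j$ to move very little, so that $Q_1\approx1$, $Q_2\approx0$ and the fields are nearly constant. This suggests studying the displacement $\vartheta=\theta_i-a_i$ of one oscillator through

$$\dot\vartheta=\operatorname{Re}(y_0e^{\mathrm i\vartheta})+\frac12\int_0^\tau\big[\cos(\gamma+\vartheta(\tau)-\vartheta(\tilde\tau))-c\big]d\tilde\tau,\qquad\vartheta(0)=0,\tag{2.6}$$

with $y_0=y_i$. The substitution $y=e^{\mathrm i\vartheta}\big(y_0+\frac\tau2e^{\mathrm i\gamma}\,\mathsf M[e^{-\mathrm i\vartheta(\tilde\tau)}]\big)$ turns (2.6) into

$$\dot y=\mathrm i\Big(\operatorname{Re}y-\frac{c\tau}2\Big)y+\frac{e^{\mathrm i\gamma}}2,\qquad y(0)=y_0,\qquad\dot\vartheta=\operatorname{Re}y-\frac{c\tau}2 .\tag{2.7}$$

**Definition 2.1.** The *escape radius* and the *critical constant* are

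$$r_*=\inf\{|y_0|:\ \vartheta(\cdot\,;y_0)\text{ is unbounded on }[0,\infty)\},\qquad\lambda_*=\varsigma^2/r_*^2 .$$

**Proposition 2.2.** *We have $0<r_*<\infty$. Moreover:*

*(i) For $r<r_*$, the function $\vartheta(\tau;y_0)$ converges as $\tau\to\infty$, uniformly for $|y_0|\le r$.*

*(ii) For $r>r_*$, there is $y_0$ with $r_*\le|y_0|<r$ and $\liminf_{\tau\to\infty}\big|\mathsf M[e^{-\mathrm i\vartheta(\tilde\tau;y_0)}]\big|=0$.*

In case (i) the oscillator joins the accelerating majority. In case (ii) it slips relative to the majority, and the weights it learns average out.

## 3. Self-organization from random initial conditions

We write "w.h.p." for "with probability tending to one as $N\to\infty$".

### 3.1. Convergence to a one-cluster

**Theorem 3.1.** *Assume (P) and (R), and let $\lambda>\lambda_*$. There is $\epsilon_0>0$ such that the following holds w.h.p., uniformly for $\lambda\log N/N\le\epsilon\le\epsilon_0$. The solution of (1.1)–(1.2) converges to a splay one-cluster (1.3):*

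$$\phi_i(t)-\Omega t\to a_i^\infty,\qquad\kappa_{ij}(t)\to-\sin(a_i^\infty-a_j^\infty+\beta),\qquad Z_2(a^\infty)=0 .$$

In particular, for fixed $\epsilon\le\epsilon_0$, the probability of reaching a multi-cluster from (R) vanishes as $N\to\infty$.

### 3.2. Permanent frequency splitting

**Theorem 3.2.** *Assume (P) and (R). Let $\epsilon=\lambda\log N/N$ with fixed $\lambda\in(0,\lambda_*)$, and let $b>0$. Then w.h.p. there are disjoint sets $G$ and $S$ of oscillators with*

$$N^{1-\lambda/\lambda_*-b}\le|S|\le N-|G|\le N^{1-\lambda/\lambda_*+b}$$

*and the following properties.*

*(i) $G$ is a frequency cluster: $\sup_{t\ge0}|\phi_i(t)-\phi_j(t)|<\infty$ for $i,j\in G$. Moreover, $\limsup_{t\to\infty}|d\phi_i/dt-\Omega|\le b$ for $i\in G$.*

*(ii) $\limsup_{t\to\infty}|d\phi_i/dt|\le b$ for $i\in S$.*

Since $\Omega\ne0$, the two groups are separated by a frequency gap of order one.

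The exponent has a simple origin. The probability that $|y_i|$ exceeds $r_*$ is $N^{-\lambda/\lambda_*+o(1)}$. The difficulty is to show that this initial event decides the outcome for all time. The fields depend on the whole trajectory, and the detached oscillators act back on the cluster in a way that we cannot assume to be regular.

## 4. Stability of the emerging cluster

This section is deterministic. The constants $C$, $c_k>0$ and those in $O(\cdot)$ depend only on $\alpha$ and $\beta$, unless stated otherwise. The parameters $\delta$ and $\zeta$ are assumed small in terms of $\alpha$ and $\beta$.

### 4.1. Persistence of coherence

For a set $G$ of oscillators, put

$$p=1-|G|/N,\qquad z_i=e^{2\mathrm i\hat\theta_i},\qquad Z=\frac1{|G|}\sum_{i\in G}z_i,\qquad\rho=|Z|+\max_{i\in G}\mathsf M[\Delta_i^2]^{1/2}.$$

Directly from (2.1),

$$\mathsf M\big[|Q_1-1|^2+|Q_2|^2\big]^{1/2}\le C(\rho+p).\tag{4.1}$$

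**Lemma 4.1.** *Let a path satisfy (2.3) for $i\in G$, with $p\le\delta$. Suppose that at some time $\tau_0$*

$$h\le\delta,\qquad|Z_2(\theta)|+|Z_4(\theta)|\le\delta,\qquad\max_{i\in G}\mathsf M[\Delta_i^2]\le\delta^2 .$$

*Suppose also that $|F_i|\le\delta(\tau_0/\tau)^{1/2}$ for $i\in G$ and $\tau_0\le\tau<\tau_1\le\infty$. Then on $[\tau_0,\tau_1)$:*

*(a) If $p=0$, then $\rho\le C\delta(\tau_0/\tau)^\nu$ with $\nu=\nu(\alpha,\beta)>0$, and $|\theta_i(\tau)-\theta_i(\tau_0)|\le C\delta$. If in addition $\tau_1=\infty$, then $\theta$ converges to a vector with $Z_2=0$.*

*(b) In general, $\rho\le\sqrt\delta$, and $\theta_i-\theta_l$ is bounded for $i,l\in G$.*

No assumption is made on the motion outside $G$.

*Proof.* In this proof $\langle\cdot\rangle$ averages over $G$. Put $x_i=\theta_i-\hat\theta_i$ and $V_i=\mathsf M[(\theta_i(\tilde\tau)-\hat\theta_i(\tau))^2]$. Then

$$\hat\theta_i'=x_i,\qquad V_i'=x_i^2-V_i,\qquad\mathsf M[\Delta_i^2]=x_i^2+V_i,\qquad Z'=2\mathrm i\langle zx\rangle .\tag{4.2}$$

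Expand (2.2) around $\hat\theta(\tau)$ with a quadratic remainder. Equation (2.4) becomes, componentwise,

$$h(x'+x)=-Lx-\tfrac12\operatorname{Re}(e^{-\mathrm i\sigma}\bar zZ)+O\big(\rho^2+p+\max_G|F_i|\big),$$

where $Lx=\frac s2x+\frac12\operatorname{Re}(\mathrm ie^{-\mathrm i\sigma}\bar z\langle zx\rangle)$. By (P),

$$\langle xLx\rangle=\tfrac s2\langle x^2\rangle+\tfrac12\sin\sigma\,|\langle zx\rangle|^2\ge\tfrac s2\langle x^2\rangle .\tag{4.3}$$

Identify $\mathbb C$ with $\mathbb R^2$, with scalar product $X\cdot Y$, and define

$$\mathcal GX=\langle z\operatorname{Re}(\bar zX)\rangle=\tfrac12\big(X+\langle z^2\rangle\bar X\big),\qquad q=-\mathrm ise^{\mathrm i\sigma}.$$

The map $\mathcal G$ is symmetric, with eigenvalues $\mu=\frac12(1-|\langle z^2\rangle|)$ and $1-\mu$. Since $\operatorname{Re}q=s\sin\sigma>0$, the inverse of $\mathcal G+q$ is bounded and $Y\cdot(\mathcal G+q)^{-1}Y\ge c_1|Y|^2$.

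Define $X$ and $d$ by $(\mathcal G+q)X=\mathrm iZ$ and $x=\operatorname{Re}(\bar zX)+d$. This choice gives $L\operatorname{Re}(\bar zX)=-\frac12\operatorname{Re}(e^{-\mathrm i\sigma}\bar zZ)$. Hence, while $\rho\le1$,

$$hd'=-Ld+O(f),\qquad X'=-2(\mathcal G+q)^{-1}\mathcal GX+O(\|d\|_\infty+\rho^2),\tag{4.4}$$

with $f=\rho^2+h\rho+p+\max_G|F_i|$. Initially $X$ and $d$ are $O(\delta)$. We estimate $\langle d^2\rangle$ using (4.3), and then each $d_i$ from its own equation. For $0\le\nu\le\frac12$ this gives

$$f=O\big(\delta(\tau_0/\tau)^\nu\big)\quad\Longrightarrow\quad\|d\|_\infty=O\big(\delta(\tau_0/\tau)^\nu\big).\tag{4.5}$$

*Part (a).* Fix $0<\nu<\min\{\frac12,\operatorname{Re}[(\frac12+q)^{-1}]\}$. While $\rho\le\sqrt\delta(\tau_0/\tau)^\nu$, each $\hat\theta_i$ moves by $O(\sqrt\delta)$, so $\langle z^2\rangle=O(\sqrt\delta)$. By (4.4) and (4.5),

$$X'=-(\tfrac12+q)^{-1}X+O\big(\delta(\tau_0/\tau)^\nu\big).$$

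Thus $X$, $Z$, $x_i$ and $V_i^{1/2}$ are $O(\delta(\tau_0/\tau)^\nu)$. This improves the assumed bound, which therefore persists. The remaining claims follow from $\hat\theta'=x$.

*Part (b): the bound on $\rho$.* Here $\mu$ may drift to zero, where the equation for $X$ degenerates. Put $\zeta=\sqrt\delta$ and assume $\rho\le\zeta$ up to the present time. Then $d=O(\zeta^2)$, $X=O(\zeta)$ and $\mathcal G'=O(\zeta)$. Fix a small $\mu_0>0$. The constants in $O(\zeta^2)$ and $O(\zeta^{4/3})$ below may depend on $\mu_0$; the others do not.

By (4.4),

$$(X\cdot\mathcal GX)'\le-4c_1|\mathcal GX|^2+O(\zeta^2)|X| .$$

Suppose $\mu\ge\mu_0$ at some time. Then $\mu\ge\mu_0/2$ has held either since $\tau_0$ or for a $u$-interval of length $c_2\mu_0/\zeta$. In both cases $X=O(\zeta^2)$ at that time.

It remains to consider an interval on which $\mu\le\mu_0$ and which starts with $X=O(\zeta^2)$. Write

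$$\langle z^2\rangle=(1-2\mu)e^{2\mathrm i\psi},\qquad\chi_j=2\hat\theta_j-\psi,\qquad X=e^{\mathrm i\psi}(X_1+\mathrm iX_2).$$

In this frame $\mathcal G=\operatorname{diag}(1-\mu,\mu)$, $\langle\sin^2\chi\rangle=\mu$, $\langle\sin\chi\cos\chi\rangle=0$, and

$$x_j=X_1\cos\chi_j+X_2\sin\chi_j+O(\zeta^2).$$

We claim that

$$|\psi'|+|X_1|=O(\mu\zeta)+O(\zeta^2).\tag{4.6}$$

For $\psi'$, use $(1-2\mu)\psi'=2\langle x\cos2\chi\rangle$ and $\langle x\rangle=\operatorname{Re}(\bar ZX)+O(\zeta^2)=O(\zeta^2)$. By (4.4), $X_1$ is damped at a rate at least $c_1$ and forced by $O(\mu\zeta)+O(\zeta^2)$. Since $\mu'=O(\zeta)$, the claim follows.

To control $X_2$ we flatten the cosine near its critical points. Let $\ell=\zeta^{2/3}$. Let $\omega$ be continuous with values in $[0,1]$, zero on $[0,1]$ and one on $[2,\infty)$. Define the periodic function $\Phi$ by

$$\partial_\chi\Phi=-\omega(|\sin\chi|/\ell)\sin\chi,\qquad\Phi(\pi/2)=0 .$$

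Then $\Phi=\cos\chi+O(\ell^2)$. With $\mathcal D=-\langle\partial_\chi\Phi\,\sin\chi\rangle\ge0$ we have

$$\langle|\partial_\chi\Phi|\rangle\le\mathcal D/\ell,\qquad\mu\le\mathcal D+4\ell^2,\qquad|\langle\partial_\chi\Phi\rangle|+|\langle\partial_\chi\Phi\,\cos\chi\rangle|\le C\ell .$$

The last bound uses $|\langle\sin\chi\rangle|\le\zeta$. Together with (4.6), these give

$$\langle\Phi\rangle'=-2\mathcal DX_2+O(\zeta^2)\frac{\mathcal D}\ell+O(\mu\zeta)\min\Big\{\ell,\frac{\mathcal D}\ell\Big\}=-2\mathcal D\big(X_2+O(\zeta^{4/3})\big).$$

On the other hand, the second component of $(\mathcal G+q)X=\mathrm iZ$ yields

$$\langle\Phi\rangle=(\mu+\operatorname{Re}q)X_2+O(\mu_0\zeta)+O(\zeta^{4/3}).$$

Hence $|\langle\Phi\rangle|$ cannot increase beyond $C\mu_0\zeta+O(\zeta^{4/3})$. A bound of the same form follows for $X$ and, by (4.2), for $\rho$. Choosing first $\mu_0$ and then $\delta$ small gives $\rho\le\zeta/2$. So the assumption $\rho\le\zeta$ persists.

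*Part (b): phase differences.* Let $Y=\theta_i-\theta_l-2\pi k$, with $k\in\mathbb Z$ chosen so that $\hat Y(\tau_0)\in[\pi,3\pi]$. Apply the mean value theorem to (2.2) with $Q_1,Q_2$ fixed, and use (4.1). This gives

$$hY'=-\tfrac s2(Y-\hat Y)+O(\zeta)\big(|Y|+\mathsf M[Y(\tilde\tau)^2]^{1/2}\big)+F_i-F_l .$$

The ratio $\varrho=(Y-\hat Y)/\hat Y=\hat Y'/\hat Y$ is initially $O(\delta)$. While $|\varrho|\le\frac14$, we have $0<\hat Y(\tilde\tau)\le(\tau/\tilde\tau)^{1/4}\hat Y(\tau)$ for $\tau_0\le\tilde\tau\le\tau$. It follows that $\mathsf M[Y(\tilde\tau)^2]\le C\hat Y^2$ and $|F_i-F_l|\le C\delta\hat Y$. Therefore $h\varrho'=-\frac s2\varrho+O(\zeta)$, and $|\varrho|$ never reaches $\frac14$. Thus $Y>0$ throughout. Exchanging $i$ and $l$ completes the proof. ∎

### 4.2. Persistence of escape

**Lemma 4.2.** *Let oscillator $i$ satisfy (2.3), and put $m=\mathsf M[e^{-\mathrm i\theta_i(\tilde\tau)}]$. Suppose that*

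$$h(T)\le\zeta,\qquad|m(T)|\le\zeta,\qquad\int_T^\infty|F_i|\,\frac{d\tau}\tau\le\zeta,\qquad\sup_{\tau\ge T}\mathsf M\big[|Q_1-1|+|Q_2|\big]\le\zeta .$$

*Then $|m|\le C\zeta$ for all $\tau\ge T$.*

*Proof.* Put $U=e^{-\mathrm i\theta_i}$, so that $m'=U-m$. By (2.2),

$$\mathsf M[\Gamma_i]=-\tfrac c2+\tfrac12\operatorname{Re}(e^{\mathrm i\gamma}\bar Um)+O(\zeta).\tag{4.7}$$

Inserting this into (2.4) gives

$$U=\frac{2hU'}{\mathrm ic}+\frac{e^{\mathrm i\gamma}m+e^{-\mathrm i\gamma}\bar mU^2}{2c}+O(\zeta+|F_i|),\qquad U^2=\frac{h(U^2)'}{\mathrm ic}+O(|m|+\zeta+|F_i|).$$

We remove the oscillating terms by setting

$$\tilde m=m-\frac{2hU}{\mathrm ic}-\frac{e^{-\mathrm i\gamma}h\bar mU^2}{2\mathrm ic^2}=m+O(\zeta).$$

Since $h'=O(\zeta)$ and $|m'|\le2$,

$$\tilde m'=\Big(\frac{e^{\mathrm i\gamma}}{2c}-1\Big)\tilde m+O\big(|\tilde m|^2+\zeta+|F_i|\big).$$

The linear coefficient has real part $-\frac12$, and the claim follows by variation of constants. ∎

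### 4.3. Influence of a small set of oscillators

Fix $R,T\ge1$. The letter $K$ denotes constants that may also depend on $\delta$, $R$ and $T$, but not on $N$ or $\epsilon$.

**Definition 4.3.** A path $\theta$ on $[0,\tau_1]$ is *$\delta$-locked on $G$* if the following two conditions hold.

(L1) For $i\in G$, we have $|\xi_i[\theta]|\le R(1+\tau)^{1/4}+g_i(\tau)$, where $g_i\ge0$ and $\int_0^{\tau_1}g_i^2(1+\tau)^{-1}d\tau\le\delta^2$.

(L2) If $\tau_1>T$, there is $\theta^*\in\mathbb R^N$ with $|Z_2(\theta^*)|+|Z_4(\theta^*)|\le\delta$ and $|\theta_i(\tau)-\theta_i^*|\le\delta$ for $i\in G$ and $\delta T\le\tau\le\tau_1$.

For two paths $\theta$ and $\psi$, put

$$D_j(\tau)=\min\Big\{\delta,\ \sup_{[0,\tau]}|\theta_j-\psi_j|\Big\}.$$

We call $j$ *saturated* once $D_j=\delta$. Note that $|e^{\mathrm i\theta_j}-e^{\mathrm i\psi_j}|\le2D_j/\delta$. A subscript $E$ or $G$ restricts a vector, or the rows of a matrix, to that set.

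**Lemma 4.4.** *Let $\theta$ and $\psi$ be paths on $[0,\tau_1]$, $\tau_1\le N$, that satisfy (2.3) for $i\in G$. Let $\theta$ be $\delta$-locked on $G$, and let $E$ be the complement of $G$. Assume*

$$\|J_G\|\le C\sqrt N,\quad\eta\le\delta^3,\quad h(T)\le\delta^2,\quad R(1+T)^{1/4}\le\delta T,\quad|E|\le N^{1-3\sqrt\delta}.$$

*Then, for large $N$,*

$$\|D(\tau)\|\le K(1+\tau)^{\sqrt\delta}\,\|D_E(\tau)\|\qquad(0\le\tau\le\tau_1).$$

*Proof.* Put $d=\|D\|/\sqrt N$. The asserted bound implies $d=o(1)$, so by continuity we may assume $d\le\delta^3$. For $i\in G$ let $e_i=|\xi_i[\psi]-\xi_i[\theta]|$. Then $\|e\|\le C\eta\|D\|/\delta\le C\delta^2\|D\|$.

For $\tau\le T$ and $i\in G$, equation (2.3) gives

$$D_i(\tau)\le\int_0^\tau\big[(K+g_i)D_i+e_i+Kd\big]d\tilde\tau .$$

Apply Gronwall's inequality first to each component and then to the norm. This gives $\|D(\tau)\|\le K\|D_E(\tau)\|$ for $\tau\le T$.

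Now let $\tau\ge T$. For $i\in G$, let $w_i$ be the difference $\psi_i-\theta_i$, stopped at saturation. Put $w_i=0$ on $E$. Call $i$ *active* if it lies in $G$ and is not saturated. The saturated fraction is at most $d^2/\delta^2\le\delta d$, so the inactive fraction is at most $2\delta^2$. Set

$$z=e^{2\mathrm i\theta^*},\qquad W=\langle zw\rangle,\qquad f_i=e_i+g_iD_i\ \ (i\in G),\qquad f_i=0\ \ (i\in E).$$

For active $i$,

$$hw_i'=-\tfrac s2(w_i-\hat w_i)-\tfrac12\operatorname{Re}\big(\mathrm ie^{-\mathrm i\sigma}\bar z_i(W+\hat W)\big)+O\big(\delta D_i+\delta d+f_i/\tau\big).\tag{4.8}$$

To see this, write $\Gamma_i$ as an average over $j$ and collect four contributions.

- For active $j$ and $\tilde\tau\ge\delta T$, all phases involved are within $2\delta$ of $\theta^*$. The mean value theorem and $Z_2(\theta^*)=O(\delta)$ give the linear terms, with error $O(\delta D_i+\delta d)$.
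- The times $\tilde\tau<\delta T$ have weight at most $\delta$ in $\mathsf M$.
- An inactive $j$ contributes $O(D_i+D_j)/N$ if it is unsaturated and $O(1/N)$ if it is saturated. The total is $O(\delta D_i+\delta d)$.
- By (L1), the two forces $F_i$ differ by at most $\delta D_i+f_i/\tau$.

Below, all integrals are with respect to $u$ and start at $\log T$. Put $I_i=(\int f_i^2)^{1/2}$. We use the following scalar estimate. Suppose $hY'=-q_1Y+O(k_1+k_2/\tau)$, where $\operatorname{Re}q_1>0$ is fixed and $k_1$ is nondecreasing. Since $1/\tau\le\sqrt h$, variation of constants and the Cauchy–Schwarz inequality give

$$|Y|\le|Y(T)|+Ck_1+C\Big(\int k_2^2\Big)^{1/2}.\tag{4.9}$$

Multiply (4.8) by $z_i/N$ and sum over the active indices. Adding the linear terms for the inactive indices costs $O(\delta d)$. With $q_0=\mathrm ie^{-\mathrm i\sigma}/4$ and $Z_4(\theta^*)=O(\delta)$, we obtain

$$hW'=-\tfrac s2(W-\hat W)-q_0(W+\hat W)+O\big(\delta d+\langle f\rangle/\tau\big).$$

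Since $\operatorname{Re}q_0>0$, both $q_1=\frac s2+q_0$ and $q_2=2q_0/q_1$ have positive real part. The variable $Y=W-\hat W+q_2\hat W$ satisfies

$$hY'=-q_1Y+O\big(\delta d+\langle f\rangle/\tau\big),\qquad\hat W'=-q_2\hat W+Y .$$

By (4.9), $|W|+|\hat W|\le C\Xi$, where $\Xi=d(T)+\delta d+\langle I\rangle$.

Next, $x_i=w_i-\hat w_i=\hat w_i'$ satisfies $hx_i'=-\frac s2x_i+O(\delta D_i+\Xi+f_i/\tau)$ while $i$ is active. We bound $|x_i|$ by (4.9), and $\int|x_i|$ by integrating the resulting inequality for $(h|x_i|)'$. This gives

$$D_i\le C\Big(D_i(T)+\delta D_i+\Xi+I_i+\int(\delta D_i+\Xi)\Big)\qquad(i\in G).$$

The right side is nondecreasing, so the bound remains valid after saturation. Taking norms,

$$\|D\|\le\|D_E\|+C\Big(\big(1+\log\tfrac\tau T\big)\|D(T)\|+\delta\|D\|+\|I\|+\int(\delta\|D\|+\|I\|)\Big),$$

$$\|I\|\le C\delta^2\Big(\int\|D\|^2\Big)^{1/2}+C\delta\|D\| .$$

Let $\mathcal N=\sup_{T\le\tilde\tau\le\tau}(T/\tilde\tau)^{\sqrt\delta}\|D(\tilde\tau)\|$. The last two inequalities imply

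$$\mathcal N\le\|D_E(\tau)\|+C\delta^{-1/2}\|D(T)\|+C\sqrt\delta\,\mathcal N .$$

The final term can be absorbed, which proves the lemma. ∎

## 5. Conclusions

Under (P) and (R), the outcome of slow adaptation changes at $\epsilon N=\lambda_*\log N$. Above this value the network learns a single splay cluster. At any fixed fraction of it, rare fluctuations of the initial weights detach a minority whose size is a definite power of $N$. The initial weights then decay, but the separation is permanent. For fixed small $\epsilon$, the emergence of multi-clusters from (R) is thus a finite-size effect.

The results have three limits. First, they do not cover $\epsilon N=o(\log N)$, and $\epsilon_0$ is not explicit. They therefore make no quantitative claim about the simulations with $N=100$ and $\epsilon=0.01$ in [3]. Second, Theorem 3.2 does not determine the motion within the detached group, so it does not prove convergence to one of the multi-clusters of [3]. Third, parameters outside (P) are not treated. Whether the detached group splits again, producing the further levels of the hierarchy seen in [12], remains open.

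## Appendix A. Proofs of the statements from sections 2–3

### A.1. The planar equation

*Proof of Proposition 2.2.* The problem resembles capture into autoresonance [11]. We solve it using an energy identity. Put

$$A=c\tau/2,\qquad v=\dot\vartheta,\qquad w=\operatorname{Im}y,\qquad P=-Av .$$

Equation (2.7) gives $\dot v=-vw$ and, for $\tau>0$,

$$\dot P=P(\tau^{-1}-w),\qquad\dot w=\tfrac s2-P+P^2/A^2 .$$

Solutions exist in both time directions, because $|y|$ changes at rate at most $\frac12$. For $P>0$ define

$$B=A^2-|y|^2=2P-P^2/A^2-w^2,\qquad H=B-s\log P,\qquad H_*=s-s\log(s/2).$$

Differentiation gives

$$\dot H=(2P-s)/\tau=-c\dot\vartheta-s/\tau .\tag{A.1}$$

*Locking.* The region $\mathcal L=\{P<s/2,\ w>1/\tau\}$ is forward invariant. Indeed, inside it $|P|$ does not increase and $\dot w$ is bounded below by a positive constant. Hence $v$ has Gaussian decay. The set $\mathcal K$ of initial values whose solution enters $\mathcal L$ is open, and $\vartheta$ converges locally uniformly on it. A solution with $P\le0$ has $\dot w\ge s/2$ and enters $\mathcal L$. In particular, $0\in\mathcal K$.

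*Escape.* The region $\mathcal T=\{P>s/2,\ H>H_*\}$ is forward invariant, because $H$ increases there and $H\le H_*$ when $P=s/2$. It contains $y=0$ for large $\tau$. So the set $\mathcal E$ of initial values whose solution enters $\mathcal T$ is nonempty.

In $\mathcal T$ we have $2P\ge B\ge H-H_*+s$. By (A.1), $\dot H\ge(H-H_*)/\tau$. Thus $B$ grows at least linearly, and $B=-c\vartheta+O(\log\tau)$. In particular, $\vartheta$ is unbounded.

We show that $\liminf|y|/\tau=0$. Suppose not, and write $y=A\varrho e^{\mathrm i\varphi}$ with $\varrho<1$. Then

$$\dot\varphi=v+O(1/\tau)=-A(1-\varrho\cos\varphi)+O(1/\tau),\qquad\dot\varrho=O(1/\tau),$$

with constants that may depend on the solution. Introduce the angle variable

$$\chi=\int_0^\varphi\frac{\sqrt{1-\varrho^2}}{1-\varrho\cos\tilde\varphi}\,d\tilde\varphi .$$

It satisfies $\chi=\varphi+O(1)$ and $\partial_\varrho\chi=\sin\chi/(1-\varrho^2)$. Since $(1-\varrho^2)^{-1}=A^2/B=O(\tau)$, we get

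$$\dot\chi=-\sqrt B+O(1),\qquad B=-c\chi+O(\log\tau).$$

Therefore $-\chi\sim c\tau^2/4$ and $B\sim A^2$. This means $|y|=o(\tau)$, a contradiction. By the definition of $y$, every point of $\mathcal E$ has the liminf property in (ii).

*The remaining solutions.* We first record a consequence of $|\dot v|\le C\tau^2$, which holds for large $\tau$, locally uniformly in $y_0$:

$$P(\tau_2)\ge\tfrac12A(\tau_2)^2\quad\Longrightarrow\quad\int_{\tau_2-c_3/\tau_2}^{\tau_2}\frac{2P}\tau\,d\tau\ge c_4\qquad(\tau_2\text{ large}).\tag{A.2}$$

Let $y_0\notin\mathcal K\cup\mathcal E$. Then $P>0$, and $P$ is nondecreasing whenever $P<s/2$. We claim that $P\to s/2$.

If $P<s/2$ always, then $P$ has a limit. A limit below $s/2$ would force $w\to\infty$ and entry into $\mathcal L$.

Otherwise $P\ge s/2$ eventually, and $H\le H_*$ from then on. By (A.1), $\int^\infty(2P-s)\tau^{-1}d\tau<\infty$. Hence $\liminf P=s/2$, and (A.2) shows that $P<A^2/2$ eventually. At a local maximum of $P$,

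$$0\ge\frac{d^2}{d\tau^2}\log P=P-P^2/A^2-\tfrac s2-\tau^{-2},$$

so $P\le s/2+o(1)$ there. This proves the claim.

It follows that $\dot w\to0$ and $\int_\tau^{\tau+1}w\to0$. Hence $w\to0$ and $H\to H_*$. By (A.1), $\vartheta$ is unbounded.

Finally, we show that $y_0\in\overline{\mathcal E}$. Choose $\tau_1$ such that $s/4\le P\le A^2/4$ for $\tau\ge\tau_1$. Increase $P(\tau_1)$ slightly while keeping $w(\tau_1)$, and mark the new solution with a tilde. The function $Y=\log(\tilde P/P)$ has $Y(\tau_1)>0$ and $\dot Y(\tau_1)=0$. While $\tilde P\le A^2/2$,

$$\ddot Y=(\tilde P-P)\big(1-(\tilde P+P)/A^2\big)\ge sY/16 .$$

So $\tilde P$ reaches $A^2/2$ at a first time $\tau_2$, and $\tau_2\to\infty$ as the perturbation vanishes. Since $\tilde P\ge P$ on $[\tau_1,\tau_2]$, (A.1) and (A.2) give

$$\tilde H(\tau_2)\ge H(\tau_2)+c_4-o(1)>H_* .$$

Thus the perturbed solution enters $\mathcal T$.

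We have shown that $\vartheta$ is bounded exactly on $\mathcal K$, and that $\mathbb C\setminus\mathcal K=\overline{\mathcal E}$. All assertions follow. ∎

### A.2. Probabilistic preliminaries

From now on $\epsilon N\ge\lambda\log N$, so $\eta\to0$ and $|\xi_i|\le\sqrt N$. We condition on $a$, assuming $|Z_2(a)|+|Z_4(a)|\le N^{-1/3}$, which holds w.h.p.

We use two standard facts on matrices with independent centred entries in $[-1,1]$. First, $\|J\|\le C\sqrt N$ w.h.p. [14, Theorem 4.4.5]. Second, for fixed $f\in\mathbb C^N$ and a fixed set $E$ of rows,

$$\mathbb P\big(\|J_Ef\|^2>Cx\|f\|^2\big)\le e^{-x}\qquad(x\ge|E|).\tag{A.3}$$

Indeed, Hoeffding's inequality gives $\mathbb E\exp(|(Jf)_i|^2/(C\|f\|^2))\le2$, and the rows are independent.

The variables $y_i=\xi_i(0)e^{\mathrm ia_i}$ are independent. With $\Lambda=\lambda\log N$ and fixed $x\in\mathbb R^2$, expansion of the cumulant generating function of $J_{ij}$ gives

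$$\log\mathbb E\,e^{\Lambda x\cdot y_i}=\frac{\Lambda^2}{\epsilon N}\,\frac{\varsigma^2|x|^2}4\,(1+o(1)),$$

uniformly in $i$. Chernoff's bound in finitely many directions yields

$$\mathbb P(|y_i|>r)\le N^{-\lambda r^2/\varsigma^2+o(1)}.\tag{A.4}$$

If $\epsilon N=\Lambda$, the Gärtner–Ellis theorem [6, Theorem 2.3.6] gives a large deviation principle with speed $\Lambda$ and rate $|y|^2/\varsigma^2$. So for every neighbourhood $\mathcal U$ of a point $y_*$,

$$\mathbb P(y_i\in\mathcal U)\ge N^{-\lambda|y_*|^2/\varsigma^2-o(1)}.\tag{A.5}$$

We also need two estimates on a fixed interval $[0,T]$. Let $\theta$ solve (2.3) for a matrix of norm at most $C\sqrt N$. Then $\|\xi[\theta]\|\le C\eta\sqrt N$, and $\Gamma_i=O(|Z_2(a)|)$ on the constant path $a$. Gronwall's inequality gives

$$\sup_{\tau\le T}N^{-1/2}\|\theta(\tau)-a\|\le K(\eta+N^{-1/3})=o(1).\tag{A.6}$$

Thus $Q_1=1+o(1)$ and $Q_2=o(1)$ on $[0,T]$. Comparing (2.3) with (2.6), again by Gronwall's inequality, we get for $|y_i|\le R$

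$$\sup_{\tau\le T}|\theta_i(\tau)-a_i-\vartheta(\tau;y_i)|\le K\Big(\sqrt\epsilon+\int_0^T|\xi_i[\theta]-\xi_i(0)|\,d\tau\Big)+o(1).\tag{A.7}$$

### A.3. A truncated network and the proof of Theorem 3.1

Fix $0<r<r_*$ and put $E_0=\{i:|y_i|>r\}$. Let $J^\circ$ be $J$ with the rows in $E_0$ set to zero, and let $\theta^\circ$ solve (2.3) for $J^\circ$. The notation $\xi_i[\cdot]$ continues to refer to $J$.

**Lemma A.1.** *There is $R=R(\lambda)$ with the following property. For every small $\delta$ and every sufficiently large $T$ there is $\epsilon_0>0$ such that w.h.p., uniformly for $\lambda\log N/N\le\epsilon\le\epsilon_0$:*

*(a) $|\xi_i[\theta^\circ]|\le R(1+\tau)^{1/4}$ for all $i$ and $\tau\le N$, and $\max_i\sup_{\tau\le T}|\xi_i[\theta^\circ]-\xi_i(0)|=o(1)$.*

*(b) On $[0,N]$, the path $\theta^\circ$ is $\delta$-locked on the set of all oscillators. It satisfies $\rho\le\delta(T/\tau)^\nu$ for all $\tau\ge T$ and converges to a vector with $Z_2=0$.*

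*Proof.* We use the leave-one-out idea of the cavity method [13]. Let $\theta^{(i)}$ be the solution for $J^\circ$ with row $i$ also set to zero. It is independent of row $i$ of $J$.

Apply (A.3) with $x=10\log N$ to the vectors $e^{-\mathrm i\theta^{(i)}(\tau)}$ and $e^{-\mathrm i\theta^{(i)}(\tau)}-e^{-\mathrm ia}$, for $\tau$ in a grid of mesh $N^{-5}$. All phases have speed at most $3N$ on $[0,N]$, so the bounds extend between grid points. For a suitable $R(\lambda)$ we obtain, w.h.p. for all $i$ and $\tau\le N$,

$$|\xi_i[\theta^{(i)}]|\le\frac R2,\qquad|\xi_i[\theta^{(i)}]-\xi_i(0)|\le\frac R{\sqrt N}\|\theta^{(i)}-a\|+\frac1N .\tag{A.8}$$

Put $\delta_1=\delta/C$ with a large $C$. By Proposition 2.2(i), every large $T$ satisfies

$$\mathsf M\big[(\vartheta(T)-\vartheta(\tilde\tau))^2\big](T)\le\delta_1^2/4,\qquad\sup_{[\delta T,T]}|\vartheta-\vartheta(T)|\le\delta_1\qquad(|y_0|\le r).\tag{A.9}$$

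We also require $R(1+T)^{1/4}\le\delta_1T$ and $T^{-1/2}\le\delta_1$. Then choose $\epsilon_0$ so that $h(T)\le\delta_1^2$ and the term $K\sqrt\epsilon$ in (A.7) is at most $\delta_1/8$.

Let $[0,\tau_1]$ be the maximal subinterval of $[0,N]$ on which the first bound in (a) holds. On any interval $[0,\tau]$ on which $\theta^\circ$ is $\delta$-locked, Lemma 4.4 for $J^\circ$ and $E=\{i\}$ gives

$$|\xi_i[\theta^\circ]-\xi_i[\theta^{(i)}]|\le K\eta(1+\tau)^{\sqrt\delta}.\tag{A.10}$$

This applies up to $\min\{\tau_1,T\}$, since (L2) is then void. With (A.8) and (A.6), it proves $\tau_1>T$ and the second assertion of (a).

Now apply (A.7) to $J^\circ$, with $y_i$ replaced by $0$ for $i\in E_0$. By (A.9) and (A.6), the hypotheses of Lemma 4.1(a) hold on $[T,\tau_1)$ with parameter $\delta_1$. Hence $\theta^\circ$ is $\delta$-locked on $[0,\tau_1]$, with $\theta^*=\theta^\circ(T)$. Then (A.8) and (A.10) strictly improve the bound defining $\tau_1$, so $\tau_1=N$.

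For $\tau\ge N$, the trivial bound $|\xi_i|\le\sqrt N$ gives $|F_i|\le\tau^{-1/2}\le\delta_1(T/\tau)^{1/2}$. Lemma 4.1(a) therefore applies on $[T,\infty)$, which proves (b). ∎

*Proof of Theorem 3.1.* Choose $r<r_*$ with $\lambda r^2>\varsigma^2$. By (A.4), $E_0$ is empty w.h.p., and then $\theta=\theta^\circ$. By Lemma A.1(b), $\theta$ converges to a vector with $Z_2=0$. By (4.1), $d\Theta/dt-\Omega$ decays exponentially in $t$. Hence $\phi_i-\Omega t$ converges, and (1.2) gives the limit of the weights. ∎

### A.4. Proof of Theorem 3.2

Put $\varkappa=\lambda/\lambda_*$ and $n=N^{1-\varkappa}$. We choose the parameters in the following order.

1. Take $b>0$ with $30b<\min\{\varkappa,1-\varkappa\}$.
2. Take $r<r_*$ with $\lambda r^2/\varsigma^2>\varkappa-b$. Take $y_*$ as in Proposition 2.2(ii), with $\lambda|y_*|^2/\varsigma^2<\varkappa+b$.
3. Take $\delta$ small, with $\sqrt{2\delta}\le b/4$.
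4. Take $T$ large enough for Lemma A.1 and such that $|\mathsf M[e^{-\mathrm i\vartheta(\tilde\tau;y_0)}](T)|<\delta$ for $y_0=y_*$. This inequality persists in a neighbourhood $\mathcal U\subset\{|y_0|>r\}$ of $y_*$.

Let $S_0=\{i:y_i\in\mathcal U\}\subset E_0$. By (A.4), (A.5) and independence, w.h.p.

$$nN^{-b}\le|S_0|\le|E_0|\le nN^b .$$

*Step 1: the giant cluster.* Compare $\theta^\circ$ with the true solution $\theta$ by Lemma 4.4, with exceptional set $E_0$. This gives $\|D(N)\|^2=o(nN^{2b})$. Hence $g_i:=|\xi_i[\theta]-\xi_i[\theta^\circ]|$ satisfies

$$\|g(\tau)\|^2\le nN^{2b}\qquad(\tau\le N).\tag{A.11}$$

There is therefore a set $E$ of size $n_1=\lfloor nN^{3b}\rfloor$ that contains $E_0$, all indices saturated by time $N$, and all $i$ with $\int_0^Ng_i^2(1+\tau)^{-1}d\tau>\delta^2$. Let $G$ be its complement.

On $[0,N]$, the path $\theta$ is $2\delta$-locked on $G$. On $[T,N]$, the quantity $\rho$ for $G$ is at most $C\delta$. Since $|F_i|\le\sqrt N/\tau$, Lemma 4.1(b) applies from $\tau_0=N$ with parameter $C\delta$. Thus the phase differences in $G$ are bounded, and by (4.1),

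$$\rho+\mathsf M\big[|Q_1-1|+|Q_2|\big]\le C\sqrt\delta\qquad\text{for all }\tau\ge T.\tag{A.12}$$

By (2.5), $\limsup_{t\to\infty}|d\phi_i/dt-\Omega|\le C\sqrt\delta$ for $i\in G$.

*Step 2: the field errors do not concentrate on $E$.* The bound (A.11) would still allow large errors at every index of $S_0$. We show that w.h.p.

$$\|g_E(\tau)\|^2\le nN^{-2b}\qquad\text{for }\tau\le\tau_2:=N^{2b}.\tag{A.13}$$

Fix a deterministic set $E$ of size $n_1$, with complement $G$. Condition on $J_G$, assuming $\|J_G\|\le C\sqrt N$. Let $\mathcal P$ be the set of paths $\psi$ on $[0,\tau_2]$ that satisfy (2.3) for $i\in G$, are $2\delta$-locked on $G$, and obey

$$\|\dot\psi_E\|\le3\tau_2\sqrt{n_1}.$$

The set $\mathcal P$ does not depend on the rows $J_E$. By Lemma 4.4 with parameter $2\delta$, any $\psi,\tilde\psi\in\mathcal P$ satisfy

$$\sup_{\tau\le\tau_2}\|e^{\mathrm i\psi}-e^{\mathrm i\tilde\psi}\|\le N^b\|D_E(\tau_2)\|\le N^b\sqrt{n_1}.\tag{A.14}$$

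Divide $\mathcal P$ into cells by recording the components $\psi_j$, $j\in E$, to precision $N^{-4b}$ on a time grid of mesh $N^{-14b}$. There are at most $\exp(Cn_1N^{16b}\log N)$ cells. For two paths in the same cell,

$$D_j\le N^{-4b}+N^{-7b}\big(\|\dot\psi_j\|_{L^2(0,\tau_2)}+\|\dot{\tilde\psi}_j\|_{L^2(0,\tau_2)}\big)\qquad(j\in E).$$

Hence $\|D_E\|\le7N^{-4b}\sqrt{n_1}$, and (A.14) gives

$$\|\xi[\psi]-\xi[\tilde\psi]\|^2\le C\eta^2nN^{-3b}\tag{A.15}$$

on the event $\|J\|\le C\sqrt N$.

Choose one representative in each cell. Apply (A.3) with $x=n_1N^{17b}$ to the vectors $e^{-\mathrm i\psi(\tau)}-e^{-\mathrm i\tilde\psi(\tau)}$, for all pairs of representatives and all $\tau$ in a grid of mesh $N^{-5}$. The total failure probability is $o(N^{-n_1})$. So w.h.p., simultaneously for all sets $E$ of size $n_1$, these pairs satisfy

$$\|(\xi[\psi]-\xi[\tilde\psi])_E\|^2\le\frac{C\eta^2}N\,x\,N^{2b}n_1\le C\eta^2nN^{25b-\varkappa}\le C\eta^2nN^{-5b}.\tag{A.16}$$

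The error between grid points is negligible, as all phases have speed at most $3N$. By (A.15) and (A.16), any two paths in $\mathcal P$ satisfy $\|(\xi[\psi]-\xi[\tilde\psi])_E\|^2\le nN^{-2b}$ on $[0,\tau_2]$.

For the set $E$ of Step 1, both $\theta$ and $\theta^\circ$ belong to $\mathcal P$. The speed bound follows from $|\dot\theta_i|\le|\xi_i[\theta]|+2\tau$, Lemma A.1(a) and (A.11), and likewise for $\theta^\circ$. This proves (A.13).

*Step 3: the detached oscillators.* Use (A.13) for $\tau\le\tau_2$ and (A.11) for $\tau\ge\tau_2$. Minkowski's inequality gives

$$\sum_{i\in E}\Big(\int_0^N\frac{g_i\,d\tau}{(1+\tau)^2}\Big)^2\le4nN^{-2b}.$$

Let $S$ be the set of $i\in S_0$ for which the integral is at most $N^{-b/4}$. Then

$$|S|\ge nN^{-b}-4nN^{-3b/2}\ge nN^{-2b}.$$

For $i\in S$, Lemma A.1(a), (A.7) and the choice of $\mathcal U$ give $|\mathsf M[e^{-\mathrm i\theta_i(\tilde\tau)}](T)|\le2\delta$. Furthermore,

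$$\int_T^\infty|F_i|\frac{d\tau}\tau\le\int_T^N\frac{R(1+\tau)^{1/4}+g_i}{\tau^2}\,d\tau+N^{-1/2}\le C\delta .$$

Together with (A.12), these are the hypotheses of Lemma 4.2 with $\zeta=C\sqrt\delta$. By (4.7) and (2.5), $\limsup_{t\to\infty}|d\phi_i/dt|\le C\sqrt\delta$ for $i\in S$.

We have obtained $nN^{-2b}\le|S|\le N-|G|\le nN^{3b}$, with frequency errors at most $C\sqrt\delta$. Since $b$ and then $\delta$ can be taken arbitrarily small, the theorem follows. ∎

## References

[1] T. Aoki and T. Aoyagi, *Co-evolution of phases and connection strengths in a network of phase oscillators*, Phys. Rev. Lett., 102 (2009), 034101.

[2] T. Aoki and T. Aoyagi, *Self-organized network of phase oscillators coupled by activity-dependent interactions*, Phys. Rev. E, 84 (2011), 066109.

[3] R. Berner, E. Schöll, and S. Yanchuk, *Multiclusters in networks of adaptively coupled phase oscillators*, SIAM J. Appl. Dyn. Syst., 18 (2019), pp. 2227–2266; arXiv:1809.00573.

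[4] R. Berner, J. Fialkowski, D. V. Kasatkin, V. I. Nekorkin, S. Yanchuk, and E. Schöll, *Hierarchical frequency clusters in adaptive networks of phase oscillators*, Chaos, 29 (2019), 103134.

[5] R. Berner, T. Gross, C. Kuehn, J. Kurths, and S. Yanchuk, *Adaptive dynamical networks*, Phys. Rep., 1031 (2023), pp. 1–59.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

[7] P. Feketa, A. Schaum, and T. Meurer, *Stability of cluster formations in adaptive Kuramoto networks*, IFAC-PapersOnLine, 54(9) (2021), pp. 14–19.

[8] J. Fialkowski, S. Yanchuk, I. M. Sokolov, E. Schöll, G. A. Gottwald, and R. Berner, *Heterogeneous nucleation in finite-size adaptive dynamical networks*, Phys. Rev. Lett., 130 (2023), 067402.

[9] M. A. Gkogkas, C. Kuehn, and C. Xu, *Mean field limits of co-evolutionary signed heterogeneous networks*, arXiv:2202.01742.

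[10] A. Gushchin, E. Mallada, and A. Tang, *Phase-coupled oscillators with plastic coupling: synchronization and stability*, arXiv:1602.07012.

[11] L. A. Kalyakin, *Asymptotic analysis of autoresonance models*, Russian Math. Surveys, 63 (2008), pp. 791–857.

[12] D. V. Kasatkin, S. Yanchuk, E. Schöll, and V. I. Nekorkin, *Self-organized emergence of multilayer structure and chimera states in dynamical networks with adaptive couplings*, Phys. Rev. E, 96 (2017), 062211.

[13] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, Singapore, 1987.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[15] J. Yoon and C. Kuehn, *Stability of phase-locked states in signed Kuramoto networks: structure versus adaptation*, arXiv:2602.11981.

[16] D. Zhou, *Non-exchangeable mean-field theory for adaptive weights: propagation of chaos and graphon sampling lemma*, arXiv:2506.13587.
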